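# A short convergence proof for frame-based forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorem of Chaux, Combettes, Pesquet, and Wajs for the minimization over $\ell^2$ of a separable convex penalty plus a convex function with a $\beta$-Lipschitz gradient. The theorem states that, if a minimizer exists, the forward-backward iterates converge weakly to one, provided the step sizes stay in a compact subset of $]0,2/\beta[$, the relaxation parameters stay in a compact subset of $]0,1]$, and the errors are summable. The proof moves a linear term from one part of the objective to the other. This leaves the iterates unchanged, makes every term nonnegative, and turns the minimizers into the common zeros of the terms. Convergence then follows as for alternating projections, without subdifferential calculus or the theory of monotone and nonexpansive operators.

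## 1 Introduction

Many recovery methods estimate an unknown vector of a Hilbert space $\mathcal H$ through its coefficients in a frame $(e_k)_{k\in\mathbb K}$, that is, a family whose analysis operator $F\colon\mathcal H\to\ell^2(\mathbb K)\colon y\mapsto(\langle y\mid e_k\rangle)_{k\in\mathbb K}$ is bounded and bounded below. Chaux, Combettes, Pesquet, and Wajs [4] obtain these coefficients by minimizing

$$\Phi\colon x=(\xi_k)_{k\in\mathbb K}\mapsto\sum_{k\in\mathbb K}\phi_k(\xi_k)+\Psi(F^*x),\tag{1.1}$$

where all the functions are convex and $\Psi$ has a Lipschitz gradient. Their main result [4, Theorem 6.4] is the weak convergence of a relaxed, inexact forward-backward iteration, under the conditions recalled in Assumption 5.2 below.

The proof in [4] first establishes that the series in (1.1) is lower semicontinuous and computes its proximity operator. It then invokes [9, Theorem 3.4], which rests on the Baillon–Haddad theorem [1] and on the analysis of averaged operators in [6]. Later treatments of forward-backward splitting use sharper composition rules [10], enlargements of monotone operators [17], or projections onto half-spaces [7, Section 8]. They take the cocoercivity of the gradient as an input, and they identify weak cluster points through a closedness property of maximally monotone operators. The direct proof in [5, Theorem 9.6], which concerns the exact unrelaxed iteration, also relies on such a property.

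The purpose of this paper is to prove the full theorem of [4] without these tools. The two steps of the algorithm generally pull in opposite directions: at a solution, the gradient step moves away and the proximal step moves back. This conflict disappears once the gradient at a solution is transferred from the smooth term to the penalties. Each step then satisfies its own distance inequality with respect to every solution, and the slack in that inequality contains the value of the function on which the step acts. The same two inequalities therefore show that the distances converge and that weak cluster points are solutions. The errors cost only a triangle inequality, and the penalties are handled one real variable at a time.

The ingredients have precedents. The decomposition of $\Phi-\min\Phi$ into two nonnegative parts is that of Bredies and Lorenz [2, Lemma 2], who use it to derive convergence rates. Transferring a linear term to create a shared minimizer is a device from log-concave sampling [12, Section 5.1], [13, Lemma 5.12]. Proposition 4.2(i) adapts the usual test-point proof of cocoercivity [15, Theorem 2.1.5] to a minimizer, and Proposition 4.2(ii) is the classical proximal inequality. The final argument follows the pattern of successive projections [3] (compare also [10, Eq. (2.4)]), treats errors much as in [17, Theorem 3.1], and ends with Opial's argument [16]. The contribution is to combine these ideas so that the operator-theoretic part of the proof is no longer needed.

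Section 2 states the problem and Section 3 records two calculus facts. The reduction is carried out in Section 4 and the theorem is proved in Section 5.

## 2 Problem formulation

### 2.1 Notation

The space $\mathcal H$ is a separable real Hilbert space, $\mathbb K$ is $\{1,\dots,K\}$ or $\mathbb N$, and $F$ is as in Section 1. We work in $\mathcal X=\ell^2(\mathbb K)$, with canonical basis $(o_k)_{k\in\mathbb K}$, and write $\rightharpoonup$ for weak convergence. The proper lower semicontinuous convex functions from $\mathbb R$ to $]-\infty,+\infty]$ form the class $\Gamma_0(\mathbb R)$. For $\phi\in\Gamma_0(\mathbb R)$ and $\xi\in\mathbb R$, $\operatorname{prox}_\phi\xi$ denotes the unique minimizer of $\phi+|\cdot-\xi|^2/2$ [14].

### 2.2 Problem statement

**Problem 2.1** Take $(\phi_k)_{k\in\mathbb K}$ in $\Gamma_0(\mathbb R)$. When $\mathbb K=\mathbb N$, assume that some set $\mathbb L\subset\mathbb K$ with finite complement satisfies:

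(i) $(\forall k\in\mathbb L)\ \phi_k\geq0$;

(ii) $\sum_{k\in\mathbb L}\phi_k(\chi_k)<+\infty$ for some $(\chi_k)_{k\in\mathbb L}\in\ell^2(\mathbb L)$.

Take a differentiable convex function $\Psi\colon\mathcal H\to\mathbb R$ with a Lipschitz gradient. The task is to minimize the function $\Phi$ of (1.1) over $\mathcal X$.

By (i), $\Phi$ is well defined with values in $]-\infty,+\infty]$. By (ii), it is finite somewhere, hence at every solution. In [4] it is also required that $\sum_{k\in\mathbb L}|\operatorname{prox}_{\phi_k}\chi_k|^2<+\infty$, which we shall not use.

From now on $g=\Psi\circ F^*$, and $\beta\in\,]0,+\infty[$ is a Lipschitz constant of $\nabla g=F\circ\nabla\Psi\circ F^*$.

## 3 Basic tools

We use the weak sequential compactness of closed balls in $\mathcal X$ and the following two standard facts.

**Lemma 3.1** *Let $h\colon\mathcal X\to\mathbb R$ be convex and differentiable with a $\beta$-Lipschitz gradient. Then*

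$$(\forall x\in\mathcal X)(\forall y\in\mathcal X)\quad 0\leq h(y)-h(x)-\langle y-x\mid\nabla h(x)\rangle\leq\frac\beta2\|y-x\|^2.\tag{3.1}$$

*Proof.* The middle term equals $\int_0^1\langle y-x\mid\nabla h(x+t(y-x))-\nabla h(x)\rangle\,dt$. The integrand is nonnegative by convexity and at most $\beta t\|y-x\|^2$. ☐

**Lemma 3.2** *Let $\phi\in\Gamma_0(\mathbb R)$, let $q\colon\mathbb R\to\mathbb R$ be differentiable, and let $\pi$ minimize $\phi+q$. Then*

$$(\forall\xi\in\mathbb R)\quad\phi(\xi)-\phi(\pi)+q'(\pi)(\xi-\pi)\geq0.\tag{3.2}$$

*Proof.* For $t\in\,]0,1[$, minimality and convexity give $0\leq t\big(\phi(\xi)-\phi(\pi)\big)+q\big(\pi+t(\xi-\pi)\big)-q(\pi)$. Divide by $t$ and let $t\downarrow0$. ☐

## 4 Reduction to common zeros

Suppose that Problem 2.1 has a solution $s=(\sigma_k)_{k\in\mathbb K}$. Set $u=(\eta_k)_{k\in\mathbb K}=\nabla g(s)$ and

$$h\colon x\mapsto g(x)-g(s)-\langle x-s\mid u\rangle,\qquad\psi_k\colon\xi\mapsto\phi_k(\xi)-\phi_k(\sigma_k)+\eta_k(\xi-\sigma_k).\tag{4.1}$$

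Then $\psi_k\in\Gamma_0(\mathbb R)$, and $h$ is convex with $\beta$-Lipschitz gradient $\nabla h=\nabla g-u$. These functions serve only in the analysis, so $s$ need not be known.

**Proposition 4.1** *The following hold.*

(i) *$h\geq0$ and $(\forall k\in\mathbb K)\ \psi_k\geq0$.*

(ii) *The set of solutions to Problem 2.1 is*

$$Z=\big\{z=(\zeta_k)_{k\in\mathbb K}\in\mathcal X\ \big|\ h(z)=0\ \text{ and }\ (\forall k\in\mathbb K)\ \psi_k(\zeta_k)=0\big\}.\tag{4.2}$$

(iii) $(\forall k\in\mathbb K)(\forall\gamma\in\,]0,+\infty[)(\forall\xi\in\mathbb R)\ \ \operatorname{prox}_{\gamma\psi_k}(\xi+\gamma\eta_k)=\operatorname{prox}_{\gamma\phi_k}\xi$.

*Proof.* (i): Lemma 3.1 applied to $g$ gives $h\geq0$. Varying only the $k$th coordinate of $s$ shows that $\sigma_k$ minimizes $\phi_k+q$, where $q\colon\xi\mapsto g(s+(\xi-\sigma_k)o_k)$. Since $q'(\sigma_k)=\eta_k$, (3.2) reads $\psi_k\geq0$.

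(ii): Let $x=(\xi_k)_{k\in\mathbb K}\in\mathcal X$. The series $\sum_k\phi_k(\sigma_k)$ and $\sum_k\eta_k(\xi_k-\sigma_k)$ converge absolutely, so $\Phi(x)-\Phi(s)=h(x)+\sum_k\psi_k(\xi_k)$. Now use (i).

(iii): The two functions being minimized differ by a constant. ☐

Next we estimate a gradient step on $h$ and a proximal step on $(\psi_k)_{k\in\mathbb K}$. Both estimates use the identity

$$2\langle v-z\mid x-v\rangle=\|x-z\|^2-\|v-z\|^2-\|x-v\|^2.\tag{4.3}$$

**Proposition 4.2** *Let $z=(\zeta_k)_{k\in\mathbb K}\in Z$ and $\gamma\in\,]0,+\infty[$.*

(i) *Let $x\in\mathcal X$, $v=x-\gamma\nabla h(x)$, and $m=(x+v)/2$. Then*

$$\|v-z\|^2+(1-\gamma\beta/2)\|x-v\|^2+2\gamma h(m)\leq\|x-z\|^2.\tag{4.4}$$

(ii) *Let $w=(\omega_k)_{k\in\mathbb K}\in\mathcal X$ and $p=(\pi_k)_{k\in\mathbb K}=(\operatorname{prox}_{\gamma\psi_k}\omega_k)_{k\in\mathbb K}$. Then $p\in\mathcal X$ and*

$$\|p-z\|^2+\|w-p\|^2+2\gamma\sum_{k\in\mathbb K}\psi_k(\pi_k)\leq\|w-z\|^2.\tag{4.5}$$

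*Proof.* (i): Set $d=(x-v)/2$, so that $m=x-d$. Since $h\geq0=h(z)$, we have $\nabla h(z)=0$. Three applications of (3.1) give

$$\begin{aligned}h(m)&\leq h(x)-\langle d\mid\nabla h(x)\rangle+\beta\|d\|^2/2\\&\leq h(z+d)+\langle x-2d-z\mid\nabla h(x)\rangle+\beta\|d\|^2/2\\&\leq\langle v-z\mid\nabla h(x)\rangle+\beta\|d\|^2.\end{aligned}\tag{4.6}$$

Multiply by $2\gamma$, substitute $\gamma\nabla h(x)=x-v=2d$, and use (4.3).

(ii): Lemma 3.2 with $\phi=\gamma\psi_k$, $q=|\cdot-\omega_k|^2/2$, and $\xi=\zeta_k$ gives $\gamma\psi_k(\pi_k)\leq(\pi_k-\zeta_k)(\omega_k-\pi_k)$. By (4.3) in $\mathbb R$,

$$|\pi_k-\zeta_k|^2+|\omega_k-\pi_k|^2+2\gamma\psi_k(\pi_k)\leq|\omega_k-\zeta_k|^2.\tag{4.7}$$

All terms are nonnegative, and summing over $k$ yields both claims. ☐

## 5 Algorithm

The iteration and the hypotheses below are those of [4, Algorithm 6.1 and Assumption 6.2].

**Algorithm 5.1** Start from $x_0\in\mathcal X$. Given $x_n=(\xi_{n,k})_{k\in\mathbb K}$, choose $\lambda_n\in\,]0,1]$, $\gamma_n\in\,]0,+\infty[$, and errors $a_n=(\alpha_{n,k})_{k\in\mathbb K}\in\mathcal X$ and $b_n\in\mathcal H$. Compute $(\eta_{n,k})_{k\in\mathbb K}=F\big(\nabla\Psi(F^*x_n)+b_n\big)$ and

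$$(\forall k\in\mathbb K)\quad\xi_{n+1,k}=\xi_{n,k}+\lambda_n\Big(\operatorname{prox}_{\gamma_n\phi_k}(\xi_{n,k}-\gamma_n\eta_{n,k})+\alpha_{n,k}-\xi_{n,k}\Big).\tag{5.1}$$

**Assumption 5.2**

(i) Problem 2.1 has a solution.

(ii) $\inf_{n}\lambda_n>0$.

(iii) $0<\inf_n\gamma_n\leq\sup_n\gamma_n<2/\beta$.

(iv) $\sum_n\|a_n\|<+\infty$ and $\sum_n\|b_n\|<+\infty$.

**Theorem 5.3** *Under Assumption 5.2, every sequence $(x_n)_{n\in\mathbb N}$ produced by Algorithm 5.1 converges weakly to a solution to Problem 2.1.*

*Proof.* With the notation of Section 4, set

$$v_n=x_n-\gamma_n\nabla h(x_n),\qquad m_n=(x_n+v_n)/2,\qquad w_n=(\omega_{n,k})_{k\in\mathbb K}=v_n-\gamma_nFb_n,$$

and $p_n=(\pi_{n,k})_{k\in\mathbb K}=(\operatorname{prox}_{\gamma_n\psi_k}\omega_{n,k})_{k\in\mathbb K}$. Since $\omega_{n,k}=\xi_{n,k}-\gamma_n\eta_{n,k}+\gamma_n\eta_k$, Proposition 4.1(iii) turns (5.1) into

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_n(p_n+a_n).\tag{5.2}$$

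By Proposition 4.2(ii) and induction, all these vectors lie in $\mathcal X$. The numbers $\varepsilon_n=\gamma_n\|Fb_n\|+\|a_n\|$ are summable.

*The distances converge.* Fix $z\in Z$. By (4.5) and (4.4),

$$\|p_n-z\|\leq\|w_n-z\|\leq\|v_n-z\|+\varepsilon_n\leq\|x_n-z\|+\varepsilon_n.\tag{5.3}$$

Hence, by (5.2),

$$\|x_{n+1}-z\|-\|x_n-z\|\leq\lambda_n\big(\|p_n-z\|-\|x_n-z\|\big)+\varepsilon_n\leq2\varepsilon_n.\tag{5.4}$$

Thus $\|x_n-z\|+2\sum_{j\geq n}\varepsilon_j$ is nonincreasing, and $\|x_n-z\|$ tends to a finite limit $\rho$. As $\inf_n\lambda_n>0$, the first inequality in (5.4) gives $\liminf\|p_n-z\|\geq\rho$. All four members of (5.3) therefore tend to $\rho$. Returning to (4.4) and (4.5), we deduce from Assumption 5.2(iii) that $x_n-v_n\to0$, $w_n-p_n\to0$, $h(m_n)\to0$, and $\sum_k\psi_k(\pi_{n,k})\to0$. Since also $v_n-w_n\to0$,

$$x_n-m_n\to0\quad\text{and}\quad x_n-p_n\to0.\tag{5.5}$$

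*Weak cluster points lie in $Z$.* Suppose that $x_{n_j}\rightharpoonup x=(\xi_k)_{k\in\mathbb K}$. By (5.5), $m_{n_j}\rightharpoonup x$ and $\pi_{n_j,k}\to\xi_k$ for every $k$. Then (3.1) and the lower semicontinuity of $\psi_k$ on $\mathbb R$ yield

$$h(x)\leq h(m_{n_j})+\langle x-m_{n_j}\mid\nabla h(x)\rangle\to0\quad\text{and}\quad\psi_k(\xi_k)\leq\liminf_{j}\psi_k(\pi_{n_j,k})=0.\tag{5.6}$$

These functions are nonnegative, so $x\in Z$.

*There is only one weak cluster point.* If $x$ and $x'$ are weak sequential cluster points, both lie in $Z$, so

$$\|x_n-x\|^2-\|x_n-x'\|^2=\langle2x_n-x-x'\mid x'-x\rangle$$

converges. Along the two corresponding subsequences its limit is $-\|x-x'\|^2$ and $\|x-x'\|^2$, whence $x=x'$. Being bounded, $(x_n)_{n\in\mathbb N}$ converges weakly to a point of $Z$, which is a solution by Proposition 4.1(ii). ☐

The same estimates give strong convergence for sparsity-promoting penalties. Results of this type are known [2, 8, 11], and the tail bound below is the one used in [2, Lemma 3].

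**Corollary 5.4** *In addition to Assumption 5.2, suppose that there exists $\kappa\in\,]0,+\infty[$ such that $\phi_k(0)=0$ and $\phi_k\geq\kappa|\cdot|$ for all but finitely many $k$. Then the convergence in Theorem 5.3 is strong.*

*Proof.* Let $x=(\xi_k)_{k\in\mathbb K}\in Z$ be the weak limit. Since $u\in\ell^2(\mathbb K)$, for every $k$ outside some finite set $\mathbb I$ the function $\xi\mapsto\phi_k(\xi)+\eta_k\xi$ vanishes at $0$ and dominates $\kappa|\cdot|/2$. It differs from $\psi_k$ by a constant and both have minimum $0$, so it equals $\psi_k$. Hence $\xi_k=0$ for $k\notin\mathbb I$, and

$$\|p_n-x\|\leq\sum_{k\in\mathbb I}|\pi_{n,k}-\xi_k|+\frac2\kappa\sum_{k\in\mathbb K}\psi_k(\pi_{n,k})\to0.$$

We conclude with (5.5). ☐

**Remark 5.5**

(i) The argument also proves the abstract result [9, Theorem 3.4(i)], in which $\mathcal X$ is any real Hilbert space and the series in (1.1) is replaced by a proper lower semicontinuous convex function $f$. One works with the single function $\psi=f-f(s)+\langle\cdot-s\mid u\rangle$ in place of $(\psi_k)_{k\in\mathbb K}$. Lemma 3.2 holds in $\mathcal X$ with the same proof. The only additional fact needed is the weak lower semicontinuity of $\psi$, in (5.6).

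(ii) The proof uses function values and the bound $\lambda_n\leq1$. It does not cover the monotone inclusions or the over-relaxations treated in [7, 10], which lie outside the theorem of [4].
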